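# Only deep state space models have stable echoes

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent Hamiltonian Echo Learning (RHEL) lets a physical system compute its own gradients by retracing its trajectory. Its guarantees assume a perfect replay and vanishing nudging, which leaves open *which* systems can be trained this way on long sequences. We answer with a structure theorem. Consider any smooth recurrent model on $\mathbb R^d$ that is invertible, controllable and does not expand volume. Either its echo amplifies replay errors exponentially on some bounded inputs, or a global change of coordinates turns it into a *deep state space model* (SSM): a stack of orthogonal linear recurrences with nonlinear feedforward links. The same normal form holds for every controllable invertible network whose gradients neither vanish nor explode. For a Hamiltonian system with a ground state, the stack collapses to one unitary layer. For mechanical systems, the dichotomy holds in the original coordinates: either the oscillators are linear, or some periodic input has an exponentially unstable periodic response. In the second case RHEL needs a number of bits of precision linear in the sequence length.

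## 1 Introduction

Pourcel and Ernoult [1], building on Hamiltonian Echo Backpropagation [2], showed that a time-reversible Hamiltonian system can carry out backpropagation through time by itself. The system is run forward, its momenta are flipped, and the input is replayed backward under a small nudge. Their theorems cover nonlinear Hamiltonians of essentially any form, which suggests that a wide range of conservative hardware could learn long-range dependencies.

A physical learner needs a further property: the echo must tolerate small errors. If errors grow exponentially with the sequence length, doubling the accuracy of the device buys only a constant number of extra time steps. One architecture is known to avoid this, namely linear oscillators arranged in layers with all nonlinearity placed between the layers [1, 3]. It is natural to hope for others, in which the nonlinear physics takes part in the recurrence.

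We show that, among controllable systems, there are no others. We assume neither layers, nor linearity, nor any algebraic form of the dynamics. Our contributions are the following:

- We prove that a model with a stable echo is a deep SSM in suitable global coordinates, with the same state dimension (Theorem 3.1). The same holds for invertible models whose gradients neither vanish nor explode, whatever the training algorithm (Corollary 3.2). Conversely, these SSMs have polynomial sensitivities when their coefficients grow polynomially (Proposition 3.3).
- We prove that a Hamiltonian system with a ground state and a stable echo is a *single* unitary linear layer (Theorem 3.4). Depth must therefore come from outside such a system, as it does in the chaining procedure of [1].
- For mechanical systems, we prove that every nonlinearity in the state dynamics produces exploding gradients along a bounded trajectory (Theorem 3.5), and that RHEL then needs exponentially small nudging (Corollary 3.6). This applies to the nonlinear unit of [1, 4].

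All instability statements concern worst-case inputs.

## 2 Problem statement

### 2.1 Notations & model description

**Recurrent models.** The input set $\mathcal U$ is an open subset of $\mathbb R^m$, or a finite disjoint union of such sets. A *model* is a $C^\infty$ map $F:\mathbb R^d\times\mathcal U\to\mathbb R^d$ such that each $F_u:=F(\cdot,u)$ is a diffeomorphism, together with an initial state $x_0$. For a word $w=(u_1,\dots,u_K)$ we write $F_w:=F_{u_K}\circ\dots\circ F_{u_1}$. Its Jacobians with respect to the state and the inputs are $DF_w$ and $\partial_wF_w$. The word $vw$ is $v$ followed by $w$, and $v^j$ is $v$ repeated $j$ times.

The leapfrog Hamiltonian Recurrent Units (HRUs) of [1] are models. So is any smooth ODE $\dot x=f(x,u)$ with complete flows and piecewise constant inputs: a letter is then a pair $(t,u)$ with $t>0$, and $F_{(t,u)}$ is the time-$t$ flow under input $u$.

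**Assumptions.** A model is *controllable* if any state can be steered to any other. Controllability has simple sufficient conditions in the setting of [1]:

- A time-reversible model started at rest is controllable as soon as every state is reachable from $x_0$, since reversed trajectories then lead every state back to $x_0$.
- A confining Hamiltonian ODE is controllable under the usual Lie rank condition (Appendix A.6).

A *loop at $x$* is a map $F_w$ with $F_w(x)=x$. Its *multipliers* are the eigenvalues of $DF_w(x)$. A model *does not expand volume* if $|\det DF_w(x)|\le1$ for every loop. Every Hamiltonian model qualifies.

**Orthogonal SSMs.** An *orthogonal SSM of depth $r$* has state $z=(z^1,\dots,z^r)\in\mathbb R^{d_1}\times\dots\times\mathbb R^{d_r}$ and update

$$
z^\ell_{k+1}=Q_\ell(z^{<\ell}_k,u_k)\,z^\ell_k+\beta_\ell(z^{<\ell}_k,u_k),\qquad \ell=1,\dots,r. \tag{1}
$$

Here $z^{<\ell}=(z^1,\dots,z^{\ell-1})$, the maps $Q_\ell$ and $\beta_\ell$ are smooth, and $Q_\ell$ takes values in the orthogonal group. Each layer is affine in its own state, with coefficients selected by the input and the earlier layers.

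### 2.2 Echo stability

Run a time-reversible model on $w$, flip the momenta, replay a slightly wrong word $w'$ backward, and flip again. The system ends at $F_{w'}^{-1}F_w(x_0)$. The derivative of this point in $w'$, at $w'=w$, is $-E_w(x_0)$, where

$$
E_w(x):=DF_w(x)^{-1}\,\partial_wF_w(x). \tag{2}
$$

This formula makes sense for every model.

**Definition 2.1.** A model has a *stable echo* if, for all words $a,v,w$,

$$
\limsup_{j\to\infty}\tfrac1j\log\|E_{av^jw}(x_0)\|\le0 .
$$

The requirement is weak. It allows any subexponential amplification, and it only tests inputs that are periodic apart from a fixed prefix and suffix. It does not depend on the coordinates, because $E_w(x_0)$ takes values in the single tangent space at $x_0$.

## 3 The structure of models with stable echoes

### 3.1 General models & reduction to deep SSMs

**Theorem 3.1.** *Let $F$ be a controllable model on $\mathbb R^d$ that does not expand volume and has a stable echo. Then there is a $C^\infty$ diffeomorphism $\Psi$ of $\mathbb R^d$, independent of the input, such that the maps $\Psi\circ F_u\circ\Psi^{-1}$ form an orthogonal SSM of depth at most $d$.*

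*Proof sketch.* Stability forces all multipliers onto the unit circle. We take a foliation of smallest positive dimension that every $F_u$ preserves, possibly the whole space. Its leaves are the fibres of a bundle, and the model acts isometrically between them. A second use of stability produces a family of translations of each fibre, so that the fibres are Euclidean by minimality. They form the last layer. The base inherits all the hypotheses, and we induct. The full proof is in Appendix A.4. ∎

The theorem also constrains networks trained by ordinary backpropagation.

**Corollary 3.2.** *Let $F$ be a controllable model. Suppose that for each finite set of letters, the norms of*

$$
DF_w(x_0),\qquad DF_w(x_0)^{-1},\qquad \partial_wF_w(x_0)
$$

*are at most $e^{o(K)}$ over words $w$ of length $K$ in those letters. Then the conclusion of Theorem 3.1 holds. If $F$ preserves volume, the bound on the inverse can be omitted.*

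**Proposition 3.3 (Converse).** *In (1), suppose that $\beta_\ell$ and the first derivatives of $Q_\ell$ and $\beta_\ell$ are polynomially bounded in $z$, uniformly for $u$ in a given compact set. For inputs in that set, the three norms above and $\|E_w(x_0)\|$ are polynomially bounded in $K$.*

**Examples.** Neither assumption of Section 2.1 can be dropped. A chaotic map that ignores its input has $E_w=0$ but is not controllable. The model $x\mapsto2x+u$ has a stable echo but expands volume. The depth bound is attained by the chain of integrators $z^1\mapsto z^1+u$, $z^\ell\mapsto z^\ell+z^{\ell-1}$. Along a repeated loop its Jacobian grows like $K^{d-1}$, whereas depth $r$ allows only $O(K^{r-1})$.

### 3.2 Hamiltonian models & collapse to one layer

Let $d=2n$, and let every $F_u$ preserve the standard symplectic form $\omega$. A *ground state* is a fixed point $x_*$ of some $F_u$ at which the quadratic form $\zeta\mapsto\omega(\zeta,DF_u(x_*)\zeta)$ is definite.

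A nondegenerate minimum of a Hamiltonian is a ground state of its short-time flow. For a unit-mass leapfrog HRU with step $\delta$, at a rest point where the potential has Hessian $A$, the form is, up to sign,

$$
\delta\big[\phi^\top A\phi+\pi^\top(I-\tfrac{\delta^2}{4}A)\pi\big].
$$

It is definite under the usual stability condition $0\prec\delta^2A\prec4I$.

**Theorem 3.4.** *A controllable symplectic model with a ground state and a stable echo has global symplectic coordinates $z\in\mathbb C^n$ in which*

$$
F_u(z)=Q(u)z+\beta(u),\qquad Q(u)\text{ unitary}.
$$

*Proof sketch.* Definiteness gives every invariant subspace an invariant symplectic complement. A layer therefore splits off as a direct factor and cannot drive another one. See Appendix A.5. ∎

### 3.3 Mechanical models & the precision of RHEL

For mechanical systems no change of coordinates is needed, and instability already occurs on bounded trajectories.

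**Theorem 3.5.** *Let $H_u(\phi,\pi)=\frac12\|\pi\|^2+V(\phi,u)$ be smooth on $\mathbb R^{2n}$, with $u$ ranging over an open or finite set. Assume that $V(\phi,u)\to\infty$ as $\|\phi\|\to\infty$ for each $u$. Assume also that the Hamiltonian vector fields of the $H_u$ and their iterated brackets span $\mathbb R^{2n}$ at every point. Then exactly one of the following holds:*

*(a) $V(\phi,u)=\frac12\phi^\top A\phi-\phi^\top\beta(u)+c(u)$, with $A\succ0$ independent of $u$.*

*(b) Some periodic piecewise constant input has a periodic trajectory with a multiplier of modulus greater than 1. This trajectory can be reached from every initial state.*

*Proof sketch.* Consider the functions of $\phi$ alone that arise from the $H_u$ by Poisson brackets and linear combinations. They are closed under $(f,g)\mapsto\nabla f\cdot\nabla g$. If (b) fails, their Hessians vanish at all their critical points. On $\mathbb R^n$ these two properties force them to be affine, which gives (a). See Appendix A.6. ∎

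RHEL estimates the gradient with respect to the initial state by a difference of two echoes [1]:

$$
\Delta_\Phi=\tfrac1{2\epsilon}\Sigma_x\big(\Phi^e(T,\epsilon)-\Phi^e(T,-\epsilon)\big).
$$

Here $\epsilon>0$ is the nudging strength and $\Sigma_x$ swaps positions and momenta.

**Corollary 3.6.** *In case (b), for every initial state there are $c,\lambda>0$, an input taking finitely many values, an index $i$, and an arithmetic progression of horizons $T$ with the following property. Take the final position $\phi_i$ as the loss. If both echo states have norm at most $R$ and $\Delta_\Phi$ has relative error at most $1/2$, then*

$$
R/\epsilon\ge c\,e^{\lambda T}.
$$

A device that represents states of size $R$ and resolves the nudge therefore needs $\Omega(T)$ bits of dynamic range.

## 4 Application to Hamiltonian Recurrent Units

**Linear HRU block.** The linear unit of [1, 3] is case (a) of Theorem 3.5, with $A$ diagonalized and $\beta$ playing the role of the input encoder. When $0\prec\delta^2A\prec4I$, its leapfrog matrix is similar to an orthogonal one. Stacks of these units therefore have the form (1), including their skip connections.

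**Nonlinear HRU block.** Each neuron of the nonlinear unit of [1, 4] has potential

$$
V(\phi,u)=\tfrac\alpha2\phi^2+a^{-1}\log\cosh(a\phi+bu+c).
$$

Take $\alpha>0$ and $a,b\ne0$, and allow just two input values $u_0\ne u_1$, however close. The potential is confining and not quadratic. The function $g=V(\cdot,u_1)-V(\cdot,u_0)$ has a nowhere vanishing derivative. The Hamiltonian fields of $g$ and $\{g,H_{u_0}\}=g'\pi$ are $(0,-g')$ and $(g',-g''\pi)$, so the rank condition holds.

Case (b) therefore applies for every such choice of weights. The neurons of a block are uncoupled, so the Jacobian of the whole block explodes too.

Rusch and Mishra [4] state a bound polynomial in the physical time $T$ for the parameter gradients of a small-step discretization of this unit. Our result shows that no such bound holds for the state Jacobian of the underlying ODE.

## 5 Discussion

**Limitations.** We give no lower bound on the exponential rate, and the unstable inputs may be rare under a given data distribution. A nonlinear unit can thus train well at a fixed horizon, as it does in [1]. Corollary 3.2 asks that gradients vanish in *no* direction, so it says nothing about networks designed to forget. The state space must be contractible. Finally, we do not control the growth of $\Psi$ or of the resulting coefficients, so Proposition 3.3 is a converse only under its growth assumption.

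**Related work.** Work following [1] has enlarged the class of systems with formally exact physical gradients [5, 6]. Our question concerns the conditioning of the echo on long sequences, in the spirit of the Loschmidt echo [7].

For recurrent networks, Bengio, Simard and Frasconi [8] showed that robust latching makes gradients vanish, and chaos is known to make them explode [9]. Unitary and Hamiltonian architectures were designed to control gradients [4, 10, 11]. Recent work shows that marginal stability of frozen Jacobians is not robust in several standard architectures [12]. To our knowledge, no earlier result derives the SSM architecture from a growth condition on derivatives.

The closest mathematical precedents are the cascade theorems of Krohn and Rhodes for finite automata [13], of Krener for control systems with a finite-dimensional Lie algebra [14], and of Furstenberg for compact minimal distal flows [15]. We assume none of finiteness, finite-dimensionality or distality. Invariant flags and metrics arising from degenerate exponents are familiar from the theory of linear cocycles [16]. The classical tools we use are credited in the appendix.

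**Future work.** Natural next steps are compact phase spaces such as spin systems, almost sure statements for random inputs, and a decomposition that also allows layers that forget.

**Conclusion.** For controllable conservative systems, stable echoes require recurrences that are linear in suitable coordinates, with nonlinearity confined to one-way links. The layered linear design used in [1] is thus an instance of a general normal form.

## A Supplementary material

**Summary.** Section A.2 extracts algebraic consequences of stability. Section A.3 turns invariant foliations into bundles and finds translations of their fibres. Sections A.4–A.6 prove the results of Section 3.

### A.1 Definitions & assumptions

Manifolds are smooth, Hausdorff, second countable and without boundary. For the induction we allow the state space to be any contractible manifold $M$. The definitions of Section 2 carry over unchanged. A model is *admissible* if it is controllable, does not expand volume and has a stable echo.

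Let $S$ be the monoid of all maps $F_w$, and let $\Gamma$ be the group it generates. Subscripts denote stabilizers of points or subsets, so $S_x$ is the set of loops at $x$. "Invariant" means $\Gamma$-invariant unless stated otherwise. The pullback of a vector field is $\gamma^*X(y)=D\gamma(y)^{-1}X(\gamma y)$.

A family $\gamma_s\in\Gamma$ is *smooth* if $(s,y)\mapsto\gamma_sy$ is smooth. A transitive group of diffeomorphisms is *smoothly transitive* if each $x$ admits a smooth family with $\gamma_0=\mathrm{id}$ such that $s\mapsto\gamma_sx$ is a local diffeomorphism at $0$. Let $\mathfrak L$ be the Lie algebra generated by the velocity fields $\partial_t\gamma_t|_{t=0}$ of smooth curves in $\Gamma$ with $\gamma_0=\mathrm{id}$.

We use two facts about smoothly transitive groups.

**(F1)** A $\Gamma_x$-invariant subspace of $T_xM$ extends by transport to an invariant distribution. The same holds for a $\Gamma_x$-invariant inner product on a quotient of two such subspaces. The families $\gamma_s$ show that these objects are smooth. Every invariant distribution has constant rank.

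**(F2)** The algebra $\mathfrak L$ is invariant and spans every tangent space. Its elements infinitesimally preserve the objects in (F1). They also project along any surjective submersion whose fibres $\Gamma$ permutes. Indeed, both properties hold for velocity fields and survive linear combinations and brackets. In particular, an element of $\mathfrak L$ tangent to a fibre at one point is tangent to that whole fibre.

### A.2 Technical lemmas on loops

Part (ii) of the first lemma is classical; compare [17].

**Lemma A.1.** *(i) If a monoid $S$ of bijections acts transitively on a set and generates the group $\Gamma$, then $S_x$ generates $\Gamma_x$.*

*(ii) Let $\Sigma$ be a monoid of operators on a nonzero finite-dimensional real space, all of whose eigenvalues have modulus 1. Then $\Sigma$ preserves some nonzero subspace and an inner product on it.*

*Proof.* (i) For each $y$ choose $a_y,b_y\in S$ with $a_yx=y$ and $b_yy=x$, taking $a_x=\mathrm{id}$. An element of $\Gamma_x$, written as a word in $S$ and $S^{-1}$, telescopes into factors $a_{sy}^{-1}sa_y$ with $s\in S$, and their inverses. Each such factor equals $(b_{sy}a_{sy})^{-1}(b_{sy}sa_y)$, and both parentheses lie in $S_x$.

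(ii) Restrict to a minimal nonzero invariant subspace $W$, and let $\mathcal A$ be the algebra spanned by $\Sigma|_W$. The kernel of the form $\operatorname{tr}(ab)$ on $\mathcal A$ is a two-sided ideal. Its elements are nilpotent, since all their powers are traceless. It thus lies in the Jacobson radical, which annihilates the simple module $W$. So the form is nondegenerate.

Choose a basis $(a_i)$ of $\mathcal A$ inside $\Sigma|_W$. For $a\in\Sigma|_W$ we have $|\operatorname{tr}(aa_i)|\le\dim W$, so $\Sigma|_W$ is bounded. Since $|\det|=1$, its closure is a compact submonoid of $GL(W)$, hence a compact group. Average an inner product over it. ∎

Let $\mathfrak E$ be the linear span of the *echo fields* $X_{w,\xi}(y):=E_w(y)\xi$, over all words $w$ and input directions $\xi$.

**Lemma A.2.** *For a controllable model, $\Gamma$ is smoothly transitive, $\mathfrak E\subset\mathfrak L$ spans every tangent space, and $\gamma^*\mathfrak E\subset\mathfrak E$ for $\gamma\in S$. If the echo is stable, then*

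$$
\|(\gamma^j)^*X(y)\|\le e^{o(j)}\qquad\text{for all }\gamma\in S,\ X\in\mathfrak E,\ y\in M. \tag{3}
$$

*Proof.* The field $X_{w,\xi}$ is the velocity of $F_w^{-1}F_{w+t\xi}$, so it lies in $\mathfrak L$.

Fix $x$. The images of the countably many maps $\mathcal U^K\ni w\mapsto F_wx$ cover $M$. By Sard's theorem one of them has surjective derivative at some $w$. Choose $\xi_i$ such that the vectors $X_{w,\xi_i}(x)$ form a basis. Then $\gamma_s=F_w^{-1}F_{w+\sum s_i\xi_i}$ is the required family.

The chain rule gives $F_v^*X_{w,\xi}=X_{vw,(0,\xi)}$. If $y=F_ax_0$ and $\gamma=F_v$, it also gives

$$
(\gamma^j)^*X_{w,\xi}(y)=DF_a(x_0)\,E_{av^jw}(x_0)\,(0,0,\xi),
$$

which proves (3). ∎

**Lemma A.3.** *Every multiplier of an admissible model has modulus 1. If $p:M\to B$ is a surjective submersion onto a contractible manifold and $\Gamma$ permutes its fibres, the induced model on $B$ is admissible.*

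*Proof.* For a loop $\gamma$ at $x$, we have $(\gamma^j)^*X(x)=D\gamma(x)^{-j}X(x)$. The vectors $X(x)$ with $X\in\mathfrak E$ span $T_xM$, so (3) shows that all multipliers have modulus at least 1. Their product has modulus at most 1, which proves the first claim.

The induced model is controllable. Its sensitivities (2) are $Dp(x_0)E_w(x_0)$, so its echo is stable. As above, its multipliers have modulus at least 1.

Let $\gamma\in S$ induce a loop $\bar\gamma$ at $p(x)$. Choose $\gamma'\in S$ with $\gamma'\gamma x=x$. Then $\bar\gamma'$ is also a loop at $p(x)$. The multipliers of $\bar\gamma'\bar\gamma$ are among those of $\gamma'\gamma$, so at $p(x)$

$$
|\det D\bar\gamma'|\,|\det D\bar\gamma|=1 .
$$

Both factors are at least 1, so both equal 1. ∎

### A.3 Technical lemmas on invariant foliations

In the next two lemmas, $\Gamma$ is any smoothly transitive group on a contractible manifold $M$. The homological step in the first follows the idea of [18]. The second adapts Molino's argument [19].

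**Lemma A.4.** *Suppose that $\Gamma$ permutes the parts of a partition of $M$ into connected embedded submanifolds that are closed subsets. Then the parts are the fibres of a smooth bundle $p:M\to B$, locally trivialized by smooth families in $\Gamma$. The base and each fibre $Y$ are contractible, and $\Gamma_Y$ is smoothly transitive on $Y$.*

*Proof.* Let $Y$ be the part containing $x$, and take a family $\gamma_s$ at $x$. For a neighbourhood $O$ of $x$, the map $(s,y)\mapsto(\gamma_sx,\gamma_sy)$ is a diffeomorphism onto $O\times M$. It identifies the graph of the equivalence relation with $\{y\in Y\}$. The graph is therefore a closed embedded submanifold on which the first projection is a submersion. By Godement's criterion, the quotient $B$ is a manifold and $p$ is a submersion.

Restrict $s$ to a subspace on which $s\mapsto p(\gamma_sx)$ is a local diffeomorphism. Then $(s,y)\mapsto\gamma_sy$, with $y\in Y$, is a local trivialization. Any element of $\Gamma$ sending $x$ into $Y$ preserves $Y$. So $\Gamma_Y$ is transitive, and the $\gamma_s$ with $\gamma_sx\in Y$ make it smoothly transitive.

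Since $M$ is contractible and $Y$ is connected, $B$ is simply connected. Fix a coefficient field, and let $i,j$ be the top degrees with $H_i(B)\neq0$ and $H_j(Y)\ne0$. In the Serre spectral sequence, the nonzero term $H_i(B)\otimes H_j(Y)$ neither receives nor emits a nonzero differential. Hence $H_{i+j}(M)\neq0$ and $i=j=0$.

This holds over every field, so $B$ has the integral homology of a point. By the Hurewicz and Whitehead theorems it is contractible. The homotopy exact sequence then shows that $Y$ is contractible. ∎

**Lemma A.5.** *The leaves of an invariant foliation $\mathcal F$ are closed and embedded. Lemma A.4 therefore applies to them.*

*Proof.* Put $\mathfrak k_y=\{X\in\mathfrak L:X(y)\in T_y\mathcal F\}$. Its codimension in $\mathfrak L$ is $q=\operatorname{codim}\mathcal F$. By (F2), in a foliation chart the transverse components of $X$ depend only on the transverse coordinates. So $\mathfrak k_y$ is constant along each leaf.

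*The level sets of $y\mapsto\mathfrak k_y$.* The level set through $x$ equals $\{y:\mathfrak k_x\subset\mathfrak k_y\}$, so it is closed. Choose $X_1,\dots,X_q\in\mathfrak L$ forming a frame of $TM/T\mathcal F$ near $x$. For $X\in\mathfrak L$ write $X\equiv\sum_i a_i^XX_i$ modulo $T\mathcal F$. Since $X-\sum_ia_i^X(y)X_i\in\mathfrak k_y$, the level set is, near $x$, the common level set of all the functions $a^X_i$.

For the same reason, the common kernel $N_y$ of their differentials has an intrinsic description. It consists of the directions in which every section $X\bmod T\mathcal F$ with $X\in\mathfrak k_y$ has zero derivative at $y$. Thus $N$ is invariant and has constant rank.

Select finitely many $a_i^X$ whose differentials form a basis of the annihilator of $N_x$. Near $x$ they define a submersion with kernel $N$, and all other $a_i^X$ are constant on its local fibres. The level sets are therefore embedded submanifolds.

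Apply Lemma A.4 to their connected components. The component $Z$ containing $x$ is a contractible fibre, and it is a union of leaves.

*The leaves inside $Z$.* Let $\mathfrak L_Z$ be the subalgebra of fields in $\mathfrak L$ tangent to $Z$. By (F2) it spans $TZ$ and contains $\mathfrak k_x$. Elements of $\mathfrak k_x$ are tangent to $\mathcal F$ throughout $Z$, and $\mathfrak L_Z$ preserves $\mathcal F|_Z$. So $\mathfrak k_x$ is an ideal of $\mathfrak L_Z$.

Put $\mathfrak g=\mathfrak L_Z/\mathfrak k_x$. For each $y\in Z$, evaluation is an isomorphism $\mathfrak g\to T_yZ/T_y\mathcal F$. Its inverse defines a $\mathfrak g$-valued one-form $\vartheta$ on $Z$ with kernel $T\mathcal F$. For $X,X'\in\mathfrak L_Z$ the functions $\vartheta(X)$ and $\vartheta(X')$ are constant, so

$$
d\vartheta(X,X')=-\vartheta([X,X'])=-[\vartheta(X),\vartheta(X')].
$$

This is the Maurer–Cartan equation. As $Z$ is simply connected, Cartan's theorem gives a smooth map $f$ from $Z$ to a Lie group with algebra $\mathfrak g$ that pulls the Maurer–Cartan form back to $\vartheta$. Then $f$ is a submersion with kernel $T\mathcal F$. The leaves in $Z$ are the connected components of its fibres, so they are closed and embedded. ∎

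The next lemma is the second use of stability. Its last step is related to Tits's study of bounded automorphisms [20].

**Lemma A.6.** *Let $F$ be admissible. Let $p:M\to B$ be as in Lemma A.4, with fibres of positive dimension carrying an invariant Riemannian metric. On each fibre $Y$ there is a nonzero abelian Lie algebra $\mathfrak b$ of complete Killing fields with two properties: its elements are restrictions of fields in $\mathfrak L$, and $\Gamma_Y$ acts on it through a bounded group.*

*Proof.* The fibre $Y$ is homogeneous, hence complete. Its Killing fields are complete and form the finite-dimensional Lie algebra of $G=\operatorname{Isom}(Y)$. The stabilizer $G_x$ of a point $x\in Y$ is compact.

Let $\mathfrak e\subset\mathfrak l$ be the spaces of restrictions to $Y$ of those fields in $\mathfrak E$, respectively $\mathfrak L$, that are tangent to $Y$. By (F2) and Lemma A.2, they consist of Killing fields, $\mathfrak e\ne0$, and $\gamma^*$ preserves $\mathfrak e$ for $\gamma\in S_Y$.

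*A bounded field exists.* Evaluation at finitely many suitable points gives a norm on $\mathfrak e$. So by (3), for every $\gamma\in S_Y$ the operator $\gamma^*|_{\mathfrak e}$ has spectral radius at most 1.

Choose $\gamma'\in S$ with $\gamma'\gamma x=x$. Then $\gamma'\in S_Y$, and $\gamma'\gamma$ acts through the compact group $G_x$. Hence

$$
\big|\det\gamma^*|_{\mathfrak e}\big|\cdot\big|\det\gamma'^*|_{\mathfrak e}\big|=1 .
$$

Both factors are at most 1, so all eigenvalues of $\gamma^*|_{\mathfrak e}$ have modulus 1. By Lemma A.1(i) applied on $B$, the monoid $S_Y$ generates $\Gamma_Y$. Lemma A.1(ii) then gives a nonzero field in $\mathfrak e$ with bounded $\Gamma_Y$-orbit. Its $G$-orbit is bounded too, because $G=G_x\Gamma_Y$.

*Bounded fields commute.* Let $\mathfrak c$ be the space of Killing fields with bounded $G$-orbit. It is an ideal and carries a $G$-invariant inner product. Put $\mathfrak b=\mathfrak c\cap\mathfrak l$. This is a nonzero $\Gamma_Y$-invariant subalgebra with an ad-invariant inner product, so $[\mathfrak b,\mathfrak b]$ is zero or compact semisimple.

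By Weyl's theorem, the connected subgroup of $G$ with algebra $[\mathfrak b,\mathfrak b]$ is compact. Its orbits are compact connected submanifolds permuted by $\Gamma_Y$. They are contractible by Lemma A.4 applied to $Y$. A compact contractible manifold without boundary is a point, so $[\mathfrak b,\mathfrak b]=0$. ∎

### A.4 Proof of Theorem 3.1

We use the following result of Capogna and Le Donne.

**Theorem ([21, Corollary 1.7]).** *Let a connected manifold $Y$ carry a bracket-generating distribution with a smooth inner product. Suppose that each step of its iterated bracket flag has constant rank. For every $x\in Y$, there is a Riemannian metric on $Y$ preserved by all sub-Riemannian isometries fixing $x$.*

We prove by induction on $\dim M$ that an admissible model on a contractible manifold $M$ is smoothly conjugate to an orthogonal SSM. Dimension zero is trivial.

Choose an invariant foliation $\mathcal F$ of smallest positive dimension. One exists, since $M$ itself may be the only leaf. By Lemmas A.5 and A.4, its leaves are the fibres of a bundle $p:M\to B$ with contractible base and fibres. Fix a fibre $Y$ and a point $x\in Y$.

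**Step 1: an invariant metric on the fibres.** By Lemmas A.3 and A.1, $\Gamma_x$ preserves a nonzero subspace of $T_xY$ and an inner product on it. By (F1) we obtain an invariant distribution $\mathcal D\subset T\mathcal F$ with an invariant metric.

The distributions $\mathcal D\subset\mathcal D+[\mathcal D,\mathcal D]\subset\cdots$ are invariant, so they have constant rank. They stabilize at an integrable distribution inside $T\mathcal F$, which equals $T\mathcal F$ by minimality.

The cited theorem now applies to $Y$. It shows that $\Gamma_x$ preserves an inner product on all of $T_xY$. By (F1), the fibres carry an invariant Riemannian metric.

**Step 2: the fibres are Euclidean.** Take $\mathfrak b$ from Lemma A.6. Its orbits form a $\Gamma_Y$-invariant foliation of $Y$ of positive dimension. Transport its tangent space at $x$ by (F1). The resulting invariant distribution is tangent to the fibres and integrable on each, so it is integrable. By minimality it equals $T\mathcal F$.

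Thus commuting Killing fields span $TY$. In the local coordinates given by their flows, the metric has constant coefficients. So $Y$ is flat, complete and simply connected, hence isometric to a Euclidean space $\mathbb R^{k}$.

**Step 3: the last layer.** The local trivializations of Lemma A.4 are isometries on fibres. The bundle therefore has the Euclidean group as structure group. Since $B$ is contractible, there is a global smooth trivialization $M\cong B\times\mathbb R^k$ that is isometric on fibres.

Each $F_u$ maps fibres isometrically to fibres, so

$$
F_u(b,z)=\big(\bar F_u(b),\;Q(b,u)z+\beta(b,u)\big)
$$

with $Q(b,u)$ orthogonal. The maps $Q$ and $\beta$ are smooth because $F$ is.

By Lemma A.3, $\bar F$ is admissible on $B$, which has smaller dimension. By induction it is conjugate to an orthogonal SSM. Appending the layer $z$ gives (1). ∎

**Proof of Corollary 3.2.** The echo is stable by (2). If $F_v$ is a loop at $x=F_ax_0$, then $DF_{av^j}(x_0)=DF_v(x)^jDF_a(x_0)$. So its multipliers have modulus at most 1, and the model does not expand volume. Theorem 3.1 applies. For the last claim, $|\det J|=1$ implies $\|J^{-1}\|\le\|J\|^{d-1}$. ∎

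**Proof of Proposition 3.3.** We have $\|z^\ell_{k+1}\|\le\|z^\ell_k\|+\|\beta_\ell(z_k^{<\ell},u_k)\|$. By induction on $\ell$, the states up to time $K$ are polynomially bounded in $K$.

Each one-step Jacobian is then an orthogonal block diagonal matrix plus a strictly block lower triangular matrix of norm at most a polynomial $P(K)$. In the expansion of a product of at most $K$ such matrices, terms with $r$ or more strictly triangular factors vanish. The product thus has norm at most

$$
\sum_{i<r}\binom Ki P(K)^i .
$$

Its determinant has modulus 1, so its inverse is polynomially bounded as well. The chain rule bounds $\partial_wF_w$, and (2) bounds $E_w$. ∎

### A.5 Proof of Theorem 3.4

We prove the following by induction on the dimension. An admissible symplectic model on a contractible manifold, with a ground state $x_*$, is symplectically conjugate to an affine model whose linear parts generate a bounded group. This suffices, since a bounded subgroup of $Sp(2n,\mathbb R)$ is conjugate within it into $U(n)$.

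**Step 1: an invariant metric.** Let $W\subset T_{x_*}M$ be $\Gamma_{x_*}$-invariant, with symplectic complement $W^\omega$. If $\zeta\in W\cap W^\omega$, then $\omega(\zeta,DF_u(x_*)\zeta)=0$, so $\zeta=0$. Thus every invariant subspace is symplectic and has an invariant complement. By transitivity this holds at every point.

Applying Lemmas A.3 and A.1 repeatedly, we split $T_{x_*}M$ into subspaces with invariant inner products. By (F1), $M$ has an invariant Riemannian metric.

**Step 2: a linear factor.** Apply Lemma A.6 with $Y=M$. The fields in $\mathfrak b$ lie in $\mathfrak L$, so they preserve $\omega$. As $M$ is simply connected, each $X\in\mathfrak b$ has a Hamiltonian $h_X$ with $dh_X=\omega(X,\cdot)$ and $h_X(x_*)=0$.

Since $\mathfrak b$ is abelian, $\omega(X,X')$ is a constant function for $X,X'\in\mathfrak b$. This constant form on $\mathfrak b$ is nondegenerate. Indeed, a field in its kernel lies in $\mathfrak b(y)\cap\mathfrak b(y)^\omega=0$ at every point $y$.

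Define $\mu:M\to\mathfrak b^*$ by $\mu(y)(X)=h_X(y)$, and put $N=\mu^{-1}(0)$. The time-one flow $e^{X'}$ translates $\mu$ by $\omega(\cdot,X')$. By nondegeneracy, $\mu$ is a submersion and $(X,y)\mapsto e^Xy$ is a diffeomorphism $\mathfrak b\times N\to M$. In particular $N$ is contractible. The two factors are tangent to $\mathfrak b(\cdot)$ and $\mathfrak b(\cdot)^\omega$, and $\omega$ is the sum of the constant form and $\omega|_N$.

**Step 3: induction.** The group $\Gamma$ preserves both distributions, so it acts by product maps. On the first factor it sends constant fields to constant fields. It is therefore affine there, with bounded linear parts by Lemma A.6. The model on $N$ is symplectic, and it is admissible by Lemma A.3. It has a ground state, because a definite form restricts to a definite form. The induction hypothesis applies to it. ∎

### A.6 Proof of Theorem 3.5

Each $H_u$ has compact sublevel sets, so its flow is complete. The flow preserves volume, so it is Poisson stable by Poincaré recurrence. A bracket-generating family of Poisson stable fields on a connected manifold is controllable with piecewise constant inputs [22, Chapter 8]. Thus the model is controllable, and $\Gamma$ is smoothly transitive by Lemma A.2.

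In case (a) the Jacobians are those of an undriven harmonic oscillator. They are bounded, which excludes (b). Assume from now on that (b) fails. Loops have determinant 1, so all their multipliers have modulus 1.

Fix an input $u_0$, and write $H_0$ and $V_0$ for its Hamiltonian and potential. Let $\mathfrak P$ be the Lie algebra generated by the $H_u$ and the constants under the Poisson bracket. Its Hamiltonian fields lie in $\mathfrak L$. Let $\mathcal C\subset\mathfrak P$ be the subspace of functions of $\phi$ alone. It contains every $V(\cdot,u)-V_0$. For $f,g\in\mathcal C$,

$$
\{f,H_0\}=\nabla f\cdot\pi\in\mathfrak P,\qquad \{g,\nabla f\cdot\pi\}=\nabla g\cdot\nabla f\in\mathcal C. \tag{4}
$$

**Step 1: critical points are degenerate.** We claim that for $f\in\mathcal C$,

$$
\nabla f(\phi)=0\quad\Longrightarrow\quad\nabla^2f(\phi)=0. \tag{5}
$$

Apply Lemma A.1 to successive quotients of a tangent space. With (F1), this gives an invariant flag of distributions with invariant metrics on the successive quotients. By (F2), the linearization of any $X\in\mathfrak L$ at one of its zeros is block triangular with skew-symmetric diagonal blocks. Its spectrum is therefore purely imaginary.

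The Hamiltonian field of $\nabla f\cdot\pi$ is $(\nabla f,-\nabla^2f\,\pi)$. If $\nabla f(\phi)=0$, it vanishes at $(\phi,0)$, with linearization $\operatorname{diag}(\nabla^2f,-\nabla^2f)$. A symmetric matrix with purely imaginary spectrum is zero, which proves (5).

**Step 2: $\mathcal C$ is finite-dimensional on an open set.** If $\mathcal C$ contains only constants, go to Step 5. Otherwise choose $\mathbf f=(f_1,\dots,f_k)$ in $\mathcal C$ with gradients independent at some point $\phi_1$, with $k$ maximal. Let $O$ be the connected component containing $\phi_1$ of the open set where they are independent.

By maximality, each $f\in\mathcal C$ satisfies $\nabla f=\sum_ic_i\nabla f_i$ on $O$, for smooth functions $c_i$. Fix $\phi\in O$ and apply (5) to $f-\sum_ic_i(\phi)f_i$. This gives $\nabla^2f=\sum_ic_i\nabla^2f_i$ at $\phi$. Comparing with the derivative of the first identity yields $\sum_i\nabla f_i\,\nabla c_i^\top=0$. So the $c_i$ are constant, and $f$ is an affine function of $\mathbf f$ on $O$.

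In particular, by (4), the Gram matrix $G=D\mathbf f\,D\mathbf f^\top$ equals $\mathcal G\circ\mathbf f$ on $O$, for an affine map $\mathcal G$ with symmetric values.

**Step 3: the Gram matrix is constant.** Suppose that $\mathcal G$ is not constant. After adjusting the sign and size of a direction $e$ in which it varies, the matrix $G_t:=\mathcal G(\mathbf f(\phi_1)+te)$ is positive definite for $0\le t<1$ and singular at $t=1$. Then

$$
G_t=(1-t)G_0+tG_1\succeq(1-t)G_0 .
$$

Solve $\dot\phi=D\mathbf f^\top G^{-1}e$ in $O$, starting from $\phi_1$. Along the solution, $\mathbf f(\phi(t))=\mathbf f(\phi_1)+te$, and for a constant $C$,

$$
\|\dot\phi\|^2=e^\top G_t^{-1}e\le C^2/(1-t).
$$

The solution cannot stop at a time $t_1<1$, since it would converge to a point with Gram matrix $G_{t_1}\succ0$, which lies in $O$. As $t\to1$ it converges to some $\phi_*\in\mathbb R^n$, with

$$
\|\phi(t)-\phi_*\|\le2C\sqrt{1-t}.
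$$

Take $0\ne\nu\in\ker G_1$ and put $f=\nu\cdot\mathbf f$. Then

$$
\|\nabla f(\phi(t))\|^2=(1-t)\,\nu^\top G_0\nu. \tag{6}
$$

So $\nabla f(\phi_*)=0$. By (5) and Taylor's theorem,

$$
\|\nabla f(\phi(t))\|^2=O(\|\phi(t)-\phi_*\|^4)=O((1-t)^2),
$$

which contradicts (6). Hence $G$ is constant on $O$. Then $O$ is closed, so $O=\mathbb R^n$, and $\|\nabla f\|$ is constant for every $f\in\mathcal C$.

**Step 4: every $f\in\mathcal C$ is affine.** Since $\nabla^2f\,\nabla f=0$, the gradient curves of $f$ are complete straight lines. Differentiating this identity shows that $P=\nabla^2f$ satisfies $\dot P=-P^2$ along them. A nonzero eigenvalue $\lambda$ would evolve as $\lambda/(1+\lambda t)$ and blow up at a finite positive or negative time. So $\nabla^2f=0$.

**Step 5: the potential.** Let $W\subset\mathbb R^n$ be the space of gradients of elements of $\mathcal C$. For $a\in W$, (4) gives $a\cdot\pi\in\mathfrak P$, and so

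$$
\{H_0,a\cdot\pi\}=a\cdot\nabla V_0\in\mathcal C .
$$

Thus $\nabla^2V_0\,a$ is a constant vector in $W$. It follows that $V_0$ is the sum of a polynomial of degree at most two on $W$ and a function on $W^\perp$. Each $V(\cdot,u)-V_0$ is affine with gradient in $W$.

The positions and momenta in $W^\perp$ therefore conserve their own energy under every input. Controllability forces $W^\perp=0$. This is the form (a), and confinement gives $A\succ0$. ∎

**Proof of Corollary 3.6.** Steer the initial state to the periodic trajectory in (b), then apply its periodic input. Let $\tau$ be the period and $\rho$ a multiplier with $|\rho|>1$. The linearized equation has a nonzero complex solution with $\zeta(t+\tau)=\rho\,\zeta(t)$.

The momentum part of $\zeta$ is the derivative of its position part. So some position component $\zeta_i(t_0)$ is nonzero. At time $t_0+j\tau$ after the periodic input starts, the gradient of $\phi_i$ with respect to the state at that start has norm at least a constant times $|\rho|^j$. The steering phase contributes a fixed invertible Jacobian, so the same holds for the gradient with respect to the initial state.

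On the other hand, $\|\Delta_\Phi\|\le R/\epsilon$. Relative error at most $1/2$ requires $\|\Delta_\Phi\|$ to be at least half the norm of the gradient. The claim follows with $\lambda=\tau^{-1}\log|\rho|$. ∎
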